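\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\op}{\operatorname{op}}

\newtheorem{theorem}{Theorem}[section]
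\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Localized alpha expansion for gradient-sparse signals]{Polynomial-time recovery of gradient-sparse signals under a necessary and sufficient condition on the design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a gradient-sparse signal on an arbitrary graph from noisy linear measurements. We give a polynomial-time algorithm that alternates alpha expansion with a least-squares step, localized in a seminorm that interpolates between the $\ell_1$-norm and total variation. It is stable and robust whenever the design has a one-sided cut-width property. Up to a constant factor in the sparsity level, this property is also necessary for any decoder, efficient or not, to have the same guarantee. The result contains the recovery bound of Xu and Fan and removes its near-isometry assumption. For sub-Gaussian designs, the number of measurements is linear in the condition number of the covariance and in an explicit parameter of the graph. No design or decoder can improve on this parameter once it exceeds the logarithm of the number of vertices. For images with $p$ pixels and gradient sparsity $s$, $O(s\log^2(2s)\log p)$ Fourier measurements give uniform recovery with constant noise amplification.
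\end{abstract}

\maketitle

\section{Introduction}

Let $G=(V,E)$ be a connected graph on $p$ vertices. A signal $\x_*\in\R^p$ on these vertices is to be estimated from
\[\y=\A\x_*+\e\in\R^n,\]
given that it lies in or near the set $\cX_s=\{\x:\|\nabla\x\|_0\le s\}$. Here $\|\nabla\x\|_0$ counts the edges $(i,j)$ with $x_i\ne x_j$. Changepoint signals on the line and piecewise-constant images on the lattice are the standard examples.

The usual convex method is total-variation (TV) minimization. Its performance depends on the graph. It is within logarithmic factors of optimal on the 2-D lattice \cite{NW}, but needs at least of order $\sqrt{ps}$ Gaussian measurements on the line \cite{CX}. Xu and Fan \cite{XF} proposed instead the algorithm ITALE, which alternates gradient steps with the alpha-expansion procedure of \cite{BVZ}. Their main result \cite[Theorem 3.5]{XF} assumes a cut-restricted isometry property (cRIP), with distortion parameter $\kappa<\sqrt{3/2}-1\approx0.22$. On graphs of bounded degree, it gives an iterate $\hat\x$ with
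\begin{equation}\label{eq:XF}
\|\hat\x-\x_*\|_2\lesssim\|\x-\x_*\|_2+\frac{\|\x-\x_*\|_1}{\sqrt s}+\|\e\|_2,
\end{equation}
where $\x\in\cX_s$ takes values in a fixed grid and the choice of iterate depends on the right side. They verify cRIP for $n\gtrsim s\log(1+|E|/s)$ Gaussian measurements, and for $n\gtrsim s(\log p)^8\log n$ weighted Fourier measurements of an image.

Both counts have since been improved. Xu, Fan, and Negahban \cite{XFN} replaced $G$ by trees of low degree. Their method needs $n\gtrsim\chi^2s\log(1+p/s)$ sub-Gaussian measurements, where $\chi$ is the condition number of the design covariance. Adcock, Dexter, and Xu \cite{ADX}, sharpening \cite{KW}, showed that TV minimization is uniformly stable and robust with $n\gtrsim s\log^2s\log^4p$ Fourier measurements. All of these are sufficient conditions for particular algorithms. They leave open which designs permit stable recovery at all, and whether those designs also permit it in polynomial time.

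We answer both questions by means of the seminorm
\begin{equation}\label{eq:Gnorm}
\|\bu\|_G=\min\Big\{\sum_{U}|c_U|\sqrt{|U|\,|\partial U|}\;:\;\bu=\sum_Uc_U\1_U\Big\}.
\end{equation}
The sums run over nonempty $U\subseteq V$, and $\partial U$ is the set of edges leaving $U$. Although \eqref{eq:Gnorm} has exponentially many terms, it is the value of a linear program of polynomial size. Our only assumption on the design is the \emph{cut-width property} (cWP)
\[\|\bu\|_2\le\frac{\|\bu\|_G}{100\sqrt s}+\tau\|\A\bu\|_2\qquad\text{for all }\bu\in\R^p.\]
Under cWP, a polynomial-time algorithm attains, up to any prescribed accuracy,
\begin{equation}\label{eq:intro}
\|\hat\x-\x_*\|_2\lesssim\min_{\x\in\cX_s}\Big(\|\x-\x_*\|_2+\frac{\|\x-\x_*\|_G}{\sqrt s}\Big)+\tau\|\e\|_2
\end{equation}
for all $\x_*$ and $\e$, with a universal constant (Theorem \ref{thm:main}). Conversely, if any map $\y\mapsto\hat\x$ satisfies \eqref{eq:intro}, then $\A$ has cWP at a level proportional to $s$ (Theorem \ref{thm:converse}). So for every graph and every design, asking for \eqref{eq:intro} in polynomial time costs only constant factors. This improves on the earlier results in the following ways.
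\begin{itemize}
\item \emph{General designs.} cWP follows from cRIP with any $\kappa<1$, and \eqref{eq:intro} implies \eqref{eq:XF}. No grid is used, and no knowledge of the error is needed to select an iterate. The approximation term in \eqref{eq:intro} can be smaller than the one in \eqref{eq:XF} by a factor of order $\sqrt{p/s}$.
\item \emph{Sub-Gaussian designs.} It suffices that $n\gtrsim\chi\,m_G(s)$, for an explicit parameter $m_G(s)\le s\log(1+p/s)$. This reduces $\chi^2$ to $\chi$. It also adapts to the graph: $m_G(s)\lesssim s$ on the hypercube, and $m_G(s)\lesssim1+(s/p)\log p$ on the complete graph. Whenever $m_G(s)>\log(1+p)$, every design and decoder satisfying \eqref{eq:intro} needs $n\gtrsim m_G(s)$ (Theorem \ref{thm:lower}).
\item \emph{Fourier designs.} For images, $n\gtrsim s\log^2(2s)\log p$ frequencies suffice when they are drawn with density proportional to $1/|\xi|$. For gradient-sparse images, this saves a factor $\log^3p$ over the bound of \cite{ADX} above. Guarantees with this few samples were known with noise amplification $\sqrt s$ \cite[Theorem 3.2]{ADX}, or for one fixed image with logarithmic losses in the error \cite{Poon}. These TV results measure approximation error by the $\ell_1$-tail of $\nabla\x_*$, and we make no comparison with that term.
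\end{itemize}

Several of our tools come from earlier work. For sparse vectors, the equivalence between stable decoding and a width property is due to \cite{KT,CDD}. Cahill and Mixon \cite{CM} introduced its robust form, and showed that it characterizes the success of norm minimization for decomposable norms, including TV. Our cWP is their condition for $\|\cdot\|_G$, which is an atomic seminorm in the sense of \cite{CRPW}. We do not use decomposability, and rely instead on repeated recentering by alpha expansion. Schemes that shrink a search radius and sparsify between stages appear in \cite{JKT,KLLST} for sparse vectors, and recovery with approximate projections is studied in \cite{HIS}. For direct measurements, Fan and Guan \cite{FG} analyzed alpha expansion and used effective resistances to exploit high connectivity.

\section{Model and algorithm}\label{sec:model}

Throughout, $G$ is a connected simple graph on $V=\{1,\ldots,p\}$ with $p\ge2$, and $\nabla\x=(x_i-x_j:(i,j)\in E)$. The letters $C,c$ denote positive constants, which are universal unless stated otherwise. For real $s>0$, define
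\[\|\bu\|_{(s)}=\|\bu\|_2+\frac{\|\bu\|_G}{\sqrt s},\qquad
\|\g\|_{(s)}^*=\max_{\|\bu\|_{(s)}\le1}\langle\g,\bu\rangle,\qquad
\sigma_s(\bu)=\min_{\x\in\cX_s}\|\bu-\x\|_{(s)}.\]
The last minimum is attained because $\cX_s$ is a finite union of subspaces. The two lemmas of this section are proved in Appendix \ref{app:algorithm}.

\begin{lemma}\label{lem:norm}
Let $\bu\in\R^p$.
\begin{enumerate}
\item[(a)] $\|\bu\|_G\le\sqrt{2\|\nabla\bu\|_0}\,\|\bu\|_2$ and $\|\bu\|_G\le\sum_i\sqrt{\deg(i)}\,|u_i|$.
\item[(b)] With $\Theta=\{\sqrt{j/i}:i=1,\ldots,p,\ j=1,\ldots,|E|\}$,
\begin{equation}\label{eq:LP}
\|\bu\|_G=\min\Big\{\frac12\sum_{\theta\in\Theta}\big(\theta\|\bu_\theta\|_1+\theta^{-1}\|\nabla\bu_\theta\|_1\big)\;:\;\bu-\sum_{\theta\in\Theta}\bu_\theta\text{ is constant}\Big\}.
\end{equation}
\end{enumerate}
\end{lemma}

Part (a) is the analogue of $\|\bu\|_1\le\sqrt{\|\bu\|_0}\|\bu\|_2$. Part (b) identifies $\|\cdot\|_G$ as a real interpolation seminorm halfway between $\ell_1$ and TV, and makes it computable.

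We use a version of alpha expansion that needs no grid. Given $\ba\in\R^p$ and $\lambda>0$, let $F(\x)=\|\ba-\x\|_2^2+\lambda\|\nabla\x\|_0$. An \emph{expansion} of $\x$ replaces its entries on some subset of $V$ by one common value from $\{a_1,\ldots,a_p\}$. For each value, the expansion minimizing $F$ is found by one minimum cut \cite{BVZ}. The routine $\operatorname{AlphaExpansion}(\ba,\lambda)$ starts at $\x=\ba$ and applies expansions that lower $F$ by more than $\lambda/p$, until none remains. Since $F(\ba)\le\lambda|E|$, it makes at most $p|E|$ moves. Its guarantee is a variant of \cite[Theorem 6.1]{BVZ}.

\begin{lemma}\label{lem:AE}
The output $\bb=\operatorname{AlphaExpansion}(\ba,\lambda)$ satisfies, for every $\x\in\R^p$,
\[\|\ba-\bb\|_2^2+\lambda\|\nabla\bb\|_0\le2\|\ba-\x\|_2^2+2\lambda\|\nabla\x\|_0+\lambda.\]
\end{lemma}

\begin{algorithm}[t]
\caption{Localized alpha expansion}\label{alg:main}
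\begin{algorithmic}[1]
\REQUIRE $\y$, $\A$, parameters $s\ge1$ and $\tau>0$, and a positive radius $R_0\ge3\tau\|\y\|_2$.
\STATE $\x_0\gets\0$
\FOR{$k=0,1,2,\ldots$}
\STATE $\ba_{k+1}\gets$ a point of $\{\z:\|\z-\x_k\|_{(s)}\le R_k\}$ minimizing $\|\y-\A\z\|_2^2$ to within $(R_k/(200\tau))^2$
\STATE $\bb_{k+1}\gets\operatorname{AlphaExpansion}\big(\ba_{k+1},R_k^2/(900s)\big)$
\STATE $\x_{k+1}\gets\bb_{k+1}$ if $\bb_{k+1}\in\cX_{5s}$ and $\|\bb_{k+1}-\x_k\|_2\le2R_k$; otherwise $\x_{k+1}\gets\x_k$
\STATE $R_{k+1}\gets R_k/2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our method is Algorithm \ref{alg:main}. From ITALE it keeps the use of alpha expansion with a geometrically decreasing penalty. The gradient step, whose analysis calls for a near-isometry, is replaced by line 3. That line turns an error bound in $\|\cdot\|_{(s)}$ into a much smaller bound in $\|\cdot\|_2$. Line 4 restores gradient sparsity, which makes the two norms comparable again. Line 5 stops the iterates from drifting once $R_k$ is below the noise level.

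Each iteration takes polynomial time. By \eqref{eq:LP}, line 3 is a second-order cone program of polynomial size. By Lemma \ref{lem:norm}(a), its feasible set lies between the Euclidean balls about $\x_k$ of radii $R_k/(1+\sqrt{2|E|})$ and $R_k$. Line 5 ensures $\|\x_k\|_2\le4R_0$, so on this set the objective is at most $[200\cdot2^k(1+5\tau\|\A\|_{\op})]^2$ times the tolerance. The ellipsoid method therefore carries out line 3 in time polynomial in $n$, $p$, $k$, and $\log(2+\tau\|\A\|_{\op})$.

\section{Recovery guarantees}\label{sec:theory}

\subsection{cWP condition}

\begin{definition}
Let $s,\tau>0$. A matrix $\A\in\R^{n\times p}$ has the $(s,\tau)$-{\bf cut-width property} (cWP) if
\[\|\bu\|_2\le\frac{\|\bu\|_G}{100\sqrt s}+\tau\|\A\bu\|_2\qquad\text{for all }\bu\in\R^p.\]
\end{definition}

This places no upper bound on $\|\A\bu\|_2$. Unlike an isometry condition, it survives when rows are scaled up or arbitrary rows are appended. We give three families of examples, with proofs in Appendix \ref{app:cWP}.

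\begin{proposition}\label{prop:RE}
Let $S,\alpha,\beta>0$. Suppose that $\|\A\x\|_2\ge\alpha\|\x\|_2$ for all $\x\in\cX_S$, and that
\[\|\A\1_U\|_2^2\le\beta^2|U|\max(1,|\partial U|/S)\qquad\text{for all }U\subseteq V.\]
Then $\A$ has $(s,1/\alpha)$-cWP with $s=S\alpha^2/(600\beta)^2$.
\end{proposition}

The $(\kappa,\rho)$-cRIP of \cite{XF} asks that $\big|\|\A\x\|_2-\|\x\|_2\big|\le(\kappa+\sqrt{\rho(t)})\|\x\|_2$ for all $t\ge1$ and $\x\in\cX_t$, where $\rho$ is nonnegative, nondecreasing, and concave.\footnote{We include constant vectors in this condition, as the proofs in \cite{XF} do.} Such a function satisfies $\rho(t)\le\rho(t')\max(1,t/t')$. So if $\kappa<1$, $S\ge1$, and $\rho(S)\le(1-\kappa)^2/4$, then Proposition \ref{prop:RE} applies with $\alpha=(1-\kappa)/2$ and $\beta=2$. Taking $S=2400^2s/(1-\kappa)^2$ gives, for $s\ge1$ and every $\kappa<1$,
\begin{equation}\label{eq:cRIP}
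(\kappa,\rho)\text{-cRIP and }\rho(s)\le c(1-\kappa)^4\quad\Longrightarrow\quad\Big(s,\frac2{1-\kappa}\Big)\text{-cWP}.
\end{equation}

For random designs, it is better to verify cWP directly. Let $M_G(t)$ be the largest number of pairwise disjoint nonempty sets $U\subseteq V$ with $|\partial U|\le t$. Define
\begin{equation}\label{eq:mG}
m_G(s)=\sup_{k>0}\;k\log\Big(1+\frac{M_G(s/k)}k\Big),
\end{equation}
where $k$ is real. Informally, this is the complexity of the hardest $k$-sparse recovery problem contained in $\cX_s$. If $G$ is $\ell$-edge-connected, then $M_G(t)=1$ for $t<\ell$. Since $k\log(1+M/k)$ increases to $M$ as $k\to\infty$, it follows that
\[1\le m_G(s)\le\max\Big\{1,\frac s\ell\log\Big(1+\frac{p\ell}s\Big)\Big\}.\]
The bounds quoted in the introduction are the cases $\ell=1$, $\ell=\log_2p$, and $\ell=p-1$.

\begin{proposition}\label{prop:subgaussian}
Let $\A$ have rows $\bSigma^{1/2}\z_i/\sqrt n$, where the $\z_i$ are i.i.d.\ with mean zero, identity covariance, and sub-Gaussian norm at most $K$. Suppose the eigenvalues of $\bSigma$ lie in $[\mu_-,\mu_+]\subset(0,\infty)$. There is a constant $C$ depending only on $K$ such that, for all $s,t>0$:
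\begin{enumerate}
\item[(a)] If $n\ge C(\mu_+/\mu_-)(m_G(s)+t)$, then $\A$ has $(s,2/\sqrt{\mu_-})$-cWP with probability at least $1-2e^{-t}$.
\item[(b)] If $\e$ is independent of $\A$, then $\|\A^\T\e\|_{(s)}^*\le C\sqrt{\mu_+(m_G(s)+t)/n}\,\|\e\|_2$ with probability at least $1-2e^{-t}$.
\end{enumerate}
\end{proposition}

Now let $G$ be the $N_1\times\cdots\times N_d$ lattice, with all $N_l\ge2$. A frequency is a vector $\xi\in(-\frac12,\frac12]^d$ with $N_l\xi_l\in\Z$ for each $l$. Write $|\xi|=\max_l|\xi_l|$ and $\hat u(\xi)=p^{-1/2}\sum_{v\in V}u_ve^{-2\pi\mathrm i\xi\cdot v}$. Draw frequencies $\xi^1,\ldots,\xi^n$ independently from a distribution $\nu$, and set
\begin{equation}\label{eq:fourier}
(\A\bu)_r=\frac{\hat u(\xi^r)}{\sqrt{n\nu(\xi^r)}}.
\end{equation}
We regard $\A$ as a real matrix with $2n$ rows, which does not change $\|\A\bu\|_2$.

\begin{proposition}\label{prop:fourier}
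Suppose that $\nu(0)\ge1/\Gamma$ and $\nu(\xi)\ge1/(\Gamma p|\xi|)$ for all $\xi\ne0$. If $s\ge1$ and
\[n\ge C\,\Gamma s\log^2(2\Gamma s)\log p,\]
then the matrix \eqref{eq:fourier} has $(s,2)$-cWP with probability at least $1-2e^{-cn/(\Gamma s)}$.
\end{proposition}

For fixed $d\ge2$ and comparable side lengths, $O(pr^d)$ frequencies satisfy $0<|\xi|\le r$, so $\sum_{\xi\ne0}1/|\xi|=O(p)$. The choice $\nu(0)=1/2$ and $\nu(\xi)\propto1/|\xi|$ for $\xi\neq0$ then has $\Gamma=O(1)$. Its row weights $(p\nu(\xi))^{-1/2}$ are bounded, so the weighting does not inflate the noise. The distribution used in \cite{XF} is $\nu(\xi)\propto\prod_{l=1}^2(C_0+N_l|\xi_l|)^{-1}$ for a constant $C_0\ge1$, and has $\Gamma=O(\log^2p)$. For that design, the requirement $n\gtrsim s(\log p)^8\log n$ drops to $n\gtrsim s\log^3p\,\log^2(2s\log p)$.

\subsection{Recovery error bounds}

The following is our main result.

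\begin{theorem}\label{thm:main}
Suppose $\A$ has $(s,\tau)$-cWP, where $s\ge1$. For every $\x_*\in\R^p$ and $\e\in\R^n$, each iterate $\x_k$ of Algorithm \ref{alg:main} lies in $\cX_{5s}$ and satisfies
\[\|\x_k-\x_*\|_2\le2^{-k}R_0+C\Big(\sigma_s(\x_*)+\min\big\{\tau\|\e\|_2,\ \tau^2\|\A^\T\e\|_{(s)}^*\big\}\Big),\]
where $C$ is a universal constant.
\end{theorem}

\begin{proof}
Line 5 gives $\x_k\in\cX_{5s}$. Choose $\x\in\cX_s$ with $\|\x-\x_*\|_{(s)}=\sigma_s(\x_*)$, and set
\[\Delta=\sigma_s(\x_*),\qquad\varepsilon=\min\{\tau\|\e\|_2,\tau^2\|\A^\T\e\|_{(s)}^*\},\qquad R_*=10^5(\Delta+\varepsilon).\]
Whichever term attains the minimum in $\varepsilon$, every $\bu\in\R^p$ satisfies
\begin{equation}\label{eq:noise}
\tau^2|\langle\e,\A\bu\rangle|\le\varepsilon\max\{\tau\|\A\bu\|_2,\|\bu\|_{(s)}\}.
\end{equation}

We first show that the initial radius is adequate:
\begin{equation}\label{eq:init}
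\|\x_*\|_{(s)}\le\max(R_0,R_*).
\end{equation}
Write $Q=\|\x_*\|_{(s)}$, assume $Q>R_*$, and put $h=\tau\|\A\x_*\|_2/Q$. By Lemma \ref{lem:norm}(a) and cWP,
\begin{align*}
Q\le(1+\sqrt2)\|\x\|_2+\Delta&\le(1+\sqrt2)\|\x_*\|_2+4\Delta\\
&\le(1+\sqrt2)(0.01+h)Q+4\cdot10^{-5}Q.
\end{align*}
Hence $h\ge0.4$. Also $\|\A\x_*\|_2^2=\langle\y-\e,\A\x_*\rangle$, so \eqref{eq:noise} gives
\[h^2\le h\,\tau\|\y\|_2/Q+10^{-5}\max(h,1).\]
Dividing by $h$ shows that $\tau\|\y\|_2/Q\ge1/3$. Thus $Q\le R_0$, which proves \eqref{eq:init}.

Next we show that an iteration halves the error bound:
\begin{equation}\label{eq:step}
R_k\ge R_*\ \text{ and }\ \|\x_k-\x_*\|_{(s)}\le R_k\quad\Longrightarrow\quad\|\x_{k+1}-\x_*\|_{(s)}\le R_k/2.
\end{equation}
Write $R=R_k$, $\ba=\ba_{k+1}$, $\bb=\bb_{k+1}$, and $\bu=\ba-\x_*$. Both $\ba$ and $\x_*$ are feasible in line 3. Therefore $\|\bu\|_{(s)}\le2R$ and
\[\|\e-\A\bu\|_2^2\le\|\e\|_2^2+(R/(200\tau))^2.\]
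Now put $h=\tau\|\A\bu\|_2/R$. Expanding the square and using \eqref{eq:noise},
\[h^2\le2\cdot10^{-5}\max(h,2)+200^{-2},\]
which forces $h\le0.01$. Then cWP gives $\|\bu\|_2\le0.02R+0.01R$, and so
\[\|\ba-\x\|_2\le0.03R+\Delta\le\delta,\qquad\text{where }\delta=R/30.\]
The penalty in line 4 is $\lambda=\delta^2/s\le\delta^2$. Lemma \ref{lem:AE} yields
\[\|\ba-\bb\|_2^2+\frac{\delta^2}s\|\nabla\bb\|_0\le5\delta^2.\]
Thus $\bb\in\cX_{5s}$ and $\|\bb-\x\|_2\le(1+\sqrt5)\delta$. Since $\bb-\x\in\cX_{6s}$, Lemma \ref{lem:norm}(a) gives
\[\|\bb-\x_*\|_{(s)}\le(1+\sqrt{12})(1+\sqrt5)\frac R{30}+\Delta\le0.49R+\Delta\le\frac R2.\]
In particular $\|\bb-\x_k\|_2\le3R/2$. So line 5 accepts $\bb$, and \eqref{eq:step} follows.

Let $k_*$ be the first index with $R_{k_*}<R_*$, or $k_*=\infty$ if there is none. By \eqref{eq:init}, \eqref{eq:step}, and induction, $\|\x_k-\x_*\|_{(s)}\le\max(R_k,R_*)$ for all $k\le k_*$. For $k>k_*$, line 5 gives
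\[\|\x_k-\x_{k_*}\|_2\le\sum_{j\ge k_*}2R_j=4R_{k_*}<4R_*.\]
In both cases, $\|\x_k-\x_*\|_2\le2^{-k}R_0+5R_*$.
\end{proof}

Theorem \ref{thm:main} recovers the error bound of \cite[Theorem 3.5]{XF}, for every $\kappa<1$. Suppose, as there, that $\sqrt\eta\,\A$ satisfies $(\kappa,\rho)$-cRIP for a step size $\eta$, and that $\rho(s)$ is small. By \eqref{eq:cRIP}, $\A$ has cWP with $\tau=2\sqrt\eta/(1-\kappa)$. For any $\x\in\cX_s$, apply Theorem \ref{thm:main} to the signal $\x$ with noise $\A(\x_*-\x)+\e$. If $D$ is the maximum degree, \cite[Lemma A.1]{XF} states that $\sqrt\eta\|\A\bu\|_2\le(1+\kappa+\sqrt{D\rho(s)})(\|\bu\|_2+\|\bu\|_1/\sqrt s)$. Hence
\[\|\x_k-\x_*\|_2\le2^{-k}R_0+\frac C{1-\kappa}\left[\Big(1+\sqrt{D\rho(s)}\Big)\Big(\|\x-\x_*\|_2+\frac{\|\x-\x_*\|_1}{\sqrt s}\Big)+\sqrt\eta\|\e\|_2\right].\]

The term $\sigma_s(\x_*)$ can be much smaller than this. On the line, take $x_{*,i}=i/p$, with $p$ and $s\le p/4$ powers of two. Every $\x\in\cX_s$ has $\|\x-\x_*\|_1/\sqrt s\gtrsim p/s^{3/2}$. Let $\x$ be the average of $\x_*$ over $s$ equal blocks. At each dyadic length $L\le p/s$, the difference $\x_*-\x$ has $p/L$ Haar coefficients of size $O(L^{3/2}/p)$, and it has no others. Haar vectors have $\|\cdot\|_G\le\sqrt6$ by Lemma \ref{lem:norm}(a). So $\|\x_*-\x\|_G\lesssim\sqrt{p/s}$ and $\sigma_s(\x_*)\lesssim\sqrt p/s$.

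The second term in the minimum gives a statistical rate. Take the design of Proposition \ref{prop:subgaussian} and $\x_*\in\cX_s$. Let $\e$ be independent of $\A$ with $\|\e\|_2\lesssim\sigma$, which corresponds to noise variance $\sigma^2$ before the $1/\sqrt n$ scaling. For $n\gtrsim(\mu_+/\mu_-)(m_G(s)+t)$ and large $k$, with probability at least $1-4e^{-t}$,
\[\|\x_k-\x_*\|_2^2\lesssim\frac{\sigma^2\mu_+}{\mu_-^2}\cdot\frac{m_G(s)+t}n.\]
The bound for the linear model in \cite{XFN} is $(\sigma^2\mu_+^3/\mu_-^4)\,s\log(1+p/s)/n$.

We close with two converse results, proved in Appendix \ref{app:converse}. In both, $\cD:\R^n\to\R^p$ is an arbitrary map, which need not be computable.

\begin{theorem}\label{thm:converse}
Let $S,B,\tau>0$. Suppose that, for all $\x_*\in\R^p$ and $\e\in\R^n$,
\[\|\cD(\A\x_*+\e)-\x_*\|_2\le B\sigma_S(\x_*)+\tau\|\e\|_2.\]
Then $\A$ has $(s,\tau)$-cWP with $s=S/(700B)^2$. In particular, if $s\ge1$, then Algorithm \ref{alg:main} satisfies the bound of Theorem \ref{thm:main} with these $s$ and $\tau$.
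\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose $m_G(s)>\log(1+p)$, and let $\A\in\R^{n\times p}$ be arbitrary.
\begin{enumerate}
\item[(a)] If $\|\cD(\A\x_*)-\x_*\|_2\le B\sigma_s(\x_*)$ for all $\x_*\in\R^p$, then $n\ge c\,m_G(s)/\log(2+B)$.
\item[(b)] If $\|\A\x\|_2\le\beta\|\x\|_2$ and $\|\cD(\A\x+\e)-\x\|_2\le\tau\|\e\|_2$ for all $\x\in\cX_s$ and $\e\in\R^n$, then $n\ge c\,m_G(s)/\log(2+\tau\beta)$.
\end{enumerate}
\end{theorem}

In this range, a standard Gaussian design with Algorithm \ref{alg:main} thus uses the optimal number of measurements on every graph, up to a universal constant. Part (b) shows that this does not depend on our choice of approximation term. Outside this range $O(\log p)$ measurements suffice, and we do not claim a matching lower bound.

\section{Conclusion}

Up to a constant factor in $s$, the cut-width property describes the designs that allow the guarantee \eqref{eq:intro}, and one polynomial-time algorithm attains that guarantee for all of them. The convex regularizer behind this result lies between $\ell_1$ and TV, and its Gaussian width tracks the complexity of $\cX_s$ on every graph.

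Our results are theoretical, and they concern Algorithm \ref{alg:main} rather than ITALE itself. We have not optimized constants, and line 3 costs much more than a gradient step. A fast solver for that line would be useful. In Proposition \ref{prop:fourier}, all logarithms come from a general sampling inequality for $\ell_1$-balls. Sharper inequalities have recently been obtained for flat orthogonal transforms \cite{BIK}, and any extension of them to general bounded systems would carry over to our bound.

\appendix

\section{Proofs for the seminorm and alpha expansion}\label{app:algorithm}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
(a) Write $\bu=\sum_jc_j\1_{U_j}$, where the $U_j$ are the level sets of $\bu$. Then $\sum_jc_j^2|U_j|=\|\bu\|_2^2$ and $\sum_j|\partial U_j|=2\|\nabla\bu\|_0$, so the first bound follows from Cauchy--Schwarz. For the second, decompose $\bu$ over singletons.

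(b) Take an optimal representation in \eqref{eq:Gnorm}. Let $\bu_\theta$ be the sum of the terms with $U\ne V$ and $\sqrt{|\partial U|/|U|}=\theta$. For these terms, $\frac12(\theta|U|+\theta^{-1}|\partial U|)=\sqrt{|U||\partial U|}$. By the triangle inequality, the right side of \eqref{eq:LP} is at most $\|\bu\|_G$.

Conversely, any $\bv\in\R^p$ equals $\int_0^\infty(\1_{\{i:v_i>t\}}-\1_{\{i:v_i<-t\}})\,dt$. This is a finite combination $\sum c_U\1_U$ with $\sum|c_U||U|=\|\bv\|_1$ and $\sum|c_U||\partial U|=\|\nabla\bv\|_1$. By the AM--GM inequality, $\|\bv\|_G\le\frac12(\theta\|\bv\|_1+\theta^{-1}\|\nabla\bv\|_1)$ for every $\theta>0$. Apply this to each $\bu_\theta$, and note that $\|\cdot\|_G$ is a seminorm vanishing on constants.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:AE}]
Let $U$ be a level set of $\x$, and let $\bar a$ be the mean of $\ba$ over $U$. The average over $j\in U$ of $\sum_{i\in U}(a_i-a_j)^2$ is $2\sum_{i\in U}(a_i-\bar a)^2$. So some $j\in U$ has $\sum_{i\in U}(a_i-a_j)^2\le2\sum_{i\in U}(a_i-x_i)^2$. Replacing $\bb$ by $a_j$ on $U$ is an expansion, and therefore lowers $F$ by at most $\lambda/p$. Let $t_U$ be the number of edges in the support of $\nabla\bb$ that have an endpoint in $U$. Cancelling the terms of $F$ that do not involve $U$ gives
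\[\sum_{i\in U}(a_i-b_i)^2+\lambda t_U\le2\sum_{i\in U}(a_i-x_i)^2+\lambda|\partial U|+\frac\lambda p.\]
Now sum over the at most $p$ level sets, using $\sum t_U\ge\|\nabla\bb\|_0$ and $\sum|\partial U|=2\|\nabla\x\|_0$.
\end{proof}

\section{Proofs of the converse results}\label{app:converse}

The next lemma is a weighted form of Maurey's sampling argument. Such arguments were used in \cite{RZ,Oliveira} to pass from sparse vectors to $\ell_1$-cones.

\begin{lemma}\label{lem:maurey}
Let $\bu=\sum_Uc_U\1_U$ and $W=\sum_U|c_U|\sqrt{|U||\partial U|}$, and let $S>0$. There is a finitely supported random vector $\bX$ with
\[\E\bX=\bu,\qquad\E\|\nabla\bX\|_0\le S/2,\qquad\E\|\bX\|_G\le W,\]
and with $\E\|\bH(\bX-\bu)\|_2^2\le2W^2/S$ for every matrix $\bH$ such that $\|\bH\1_U\|_2^2\le|U|$ whenever $c_U\ne0$. Moreover, for every nonnegative function $f$, some $\x\in\cX_S$ has $f(\x)\le2\E f(\bX)$.
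\end{lemma}

\begin{proof}
Keep the term $U=V$. Keep each other nonzero term independently with probability
\[\pi_U=\min\Big\{1,\frac{S|c_U|\sqrt{|U|}}{2W\sqrt{|\partial U|}}\Big\},\]
and divide it by $\pi_U$. Let $\bX$ be the sum of the kept terms. Then $\E\bX=\bu$, $\E\|\bX\|_G\le W$, and $\E\|\nabla\bX\|_0\le\sum\pi_U|\partial U|\le S/2$. By independence,
\[\E\|\bH(\bX-\bu)\|_2^2\le\sum_{U:\pi_U<1}\frac{c_U^2|U|}{\pi_U}\le\frac{2W^2}S.\]
The last claim holds because $\bX\in\cX_S$ with probability at least $1/2$, by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Apply Lemma \ref{lem:maurey} to an optimal representation of $\bu$, with $\bH$ the identity. This gives $\E\|\bX-\bu\|_2\le\sqrt{2/S}\,\|\bu\|_G$ and $\E\|\bX-\bu\|_G\le2\|\bu\|_G$. Hence
\[\sigma_S(\bu)\le2(\sqrt2+2)\frac{\|\bu\|_G}{\sqrt S}\le\frac{7\|\bu\|_G}{\sqrt S}.\]
Taking $\x_*=\0$ and $\e=\0$ shows that $\cD(\0)=\0$. Taking $\x_*=\bu$ and $\e=-\A\bu$ then gives
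\[\|\bu\|_2\le B\sigma_S(\bu)+\tau\|\A\bu\|_2\le\frac{7B}{\sqrt S}\|\bu\|_G+\tau\|\A\bu\|_2.\]
Finally, $7B/\sqrt S=1/(100\sqrt s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use a packing and volume argument, as in \cite{FPRU}. Values $k<1$ contribute at most $\log(1+p)$ to \eqref{eq:mG}. So there is $k\ge1$ with $k\log(1+M/k)\ge m_G(s)/2$, where $M=M_G(s/k)$. Let $r=\min(\lfloor k\rfloor,M)$. Either $r=M$ or $k/2\le r\le k$, and in both cases $r\log(eM/r)\ge m_G(s)/4$.

The $r$-sparse vectors in the unit ball of $\R^M$ contain a $\frac12$-separated set of size at least
\[\max\{2^r,(M/(4r))^{r/2}\}\ge e^{cr\log(eM/r)}.\]
The first term is the volume bound in $\R^r$. The second comes from \cite[Lemma 10.12]{FR}, which provides that many $r$-subsets of $\{1,\ldots,M\}$ with pairwise intersections smaller than $r/2$. Now take $M$ disjoint sets $U$ with $|\partial U|\le s/k$. The vectors $\1_U/\sqrt{|U|}$ are orthonormal, and any combination of $r$ of them lies in $\cX_s$. So the Euclidean unit ball contains a $\frac12$-separated set $\mathcal Y\subset\cX_s$ with $\log|\mathcal Y|\ge c\,m_G(s)$.

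Recall that in a normed space of dimension at most $n$, a ball of radius $\varrho$ contains at most $(1+2\varrho/\epsilon)^n$ points that are $\epsilon$-separated. In both parts of the theorem, $\cD(\A\x)=\x$ for all $\x\in\cX_s$. Let $\x,\x'$ be distinct points of $\mathcal Y$.

(a) For $\z\in\ker\A$, the hypothesis at $\x_*=\x'+\z$ gives $\|\z\|_2\le B\|\x'-\x+\z\|_{(s)}$. Therefore
\[\tfrac12\le\|\x'-\x\|_2\le(1+B)\|\x'-\x+\z\|_{(s)}.\]
So $\mathcal Y$ is $1/(2+2B)$-separated in the quotient of $(\R^p,\|\cdot\|_{(s)})$ by $\ker\A$. By Lemma \ref{lem:norm}(a), it lies in the ball of radius $1+\sqrt2$. Thus $|\mathcal Y|\le(11+10B)^n$.

(b) Taking $\e=\A(\x'-\x)$ gives $\frac12\le\tau\|\A\x'-\A\x\|_2$. Since $\A\mathcal Y$ lies in the Euclidean ball of radius $\beta$, we get $|\mathcal Y|\le(1+4\tau\beta)^n$.
\end{proof}

\section{Proofs of cut-width property}\label{app:cWP}

\begin{proof}[Proof of Proposition \ref{prop:RE}]
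Taking $U=V$ shows that $\alpha\le\beta$. Let $\psi(\bv)=\|\bv\|_2+\|\A\bv\|_2/\beta$. Split an optimal representation of $\bu$ as $\bu_1+\bu_2$, where $\bu_1$ collects the terms with $|\partial U|\le S$. Let $W_1+W_2=\|\bu\|_G$ be the corresponding split of \eqref{eq:Gnorm}.

If $|\partial U|>S$, then $\psi(\1_U)\le2\sqrt{|U||\partial U|/S}$. Hence $\psi(\bu_2)\le2W_2/\sqrt S$. Apply Lemma \ref{lem:maurey} to $\bu_1$, with $\bH$ equal to the identity and to $\A/\beta$. This gives $\x\in\cX_S$ with $\psi(\bu_1-\x)\le4\sqrt2\,W_1/\sqrt S$. So $\psi(\bu-\x)\le6\|\bu\|_G/\sqrt S$, and
\[\|\bu\|_2\le\|\bu-\x\|_2+\frac{\|\A\x\|_2}\alpha\le\frac\beta\alpha\psi(\bu-\x)+\frac{\|\A\bu\|_2}\alpha\le\frac{6\beta}{\alpha\sqrt S}\|\bu\|_G+\frac{\|\A\bu\|_2}\alpha.\qedhere\]
\end{proof}

For Proposition \ref{prop:subgaussian}, we bound the Gaussian width of the unit ball of $\|\cdot\|_{(s)}$ by means of percolation on $G$. The next lemma uses the random contraction process of \cite{KS} and the decomposition into strong components of \cite{BK}.

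\begin{lemma}\label{lem:percolation}
Let $m=m_G(s)$ and $b=16m/s$. Declare each edge of $G$ open independently with probability $1-e^{-b}$. Let $J$ be the number of clusters, that is, of connected components of the graph on $V$ formed by the open edges. Then $\E J\le5m$.
\end{lemma}

\begin{proof}
Consider first a $j$-edge-connected multigraph on $r$ vertices. Open each edge at an independent exponential time of mean one, and let $J_t$ be the number of clusters at time $t$. While $J_t\ge2$, at least $jJ_t/2$ edges join distinct clusters, and opening any of them lowers $J_t$ by one. Hence $\frac d{dt}\E(J_t-1)\le-\frac j2\E(J_t-1)$, and
\begin{equation}\label{eq:contraction}
\E(J_b-1)\le(r-1)q^j,\qquad q=e^{-b/2}.
\end{equation}

Now define partitions of $V$, starting from $\cP_1=\{V\}$. To obtain $\cP_{j+1}$ from $\cP_j$, repeatedly split a part in two along a cut of its induced subgraph with at most $j$ edges, until no such cut remains. Each part of $\cP_j$ is then a single vertex or induces a $j$-edge-connected subgraph. For large $j$, all parts are single vertices. Write $n_j=|\cP_j|$.

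The $n_{j+1}-1$ splits leading to $\cP_{j+1}$ cut at most $j$ edges each. So the boundary sizes of the parts of $\cP_{j+1}$ sum to at most $2jn_{j+1}$, and at least half of them are at most $4j$. By \eqref{eq:mG}, $M_G(s/k)\le k(e^{m/k}-1)\le me^{m/k}$ for all $k>0$. Therefore
\begin{equation}\label{eq:nj}
n_{j+1}\le2M_G(4j)\le2me^{4mj/s}=2mq^{-j/2}.
\end{equation}

For $U\in\cP_j$, take the subgraph induced by $U$ and contract the parts of $\cP_{j+1}$ inside it. Let $J_{j,U}$ be the number of clusters of the resulting multigraph, to which \eqref{eq:contraction} applies. Opening $J_{j,U}-1$ further edges connects this multigraph. If we do so for all $j$ and $U$, then by downward induction on $j$, every part of every $\cP_j$ is connected by open edges. In particular $V$ is, so $J-1\le\sum_{j,U}(J_{j,U}-1)$. By \eqref{eq:contraction}, summation by parts, and \eqref{eq:nj},
\begin{align*}
\E J-1\le\sum_{j\ge1}(n_{j+1}-n_j)q^j&=(1-q)\sum_{j\ge1}(n_{j+1}-1)q^j\\
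&\le2m(1-q)\sum_{j\ge1}q^{j/2}=2m\sqrt q(1+\sqrt q)\le4m.
\end{align*}
The lemma follows since $m\ge1$.
\end{proof}

\begin{lemma}\label{lem:width}
If $\g\in\R^p$ is standard Gaussian, then $\E(\|\g\|_{(s)}^*)^2\le124\,m_G(s)$.
\end{lemma}

\begin{proof}
Keep the notation of Lemma \ref{lem:percolation}, and let $\omega$ be the set of open edges, drawn independently of $\g$. Let $\bP_\omega$ be the orthogonal projection onto the $J$-dimensional space of vectors that are constant on each cluster. Define
\[\Phi(\g)=\E_\omega\big[2^{-J/2}\exp(\|\bP_\omega\g\|_2^2/4)\big].\]
By the chi-squared moment generating function, $\E\Phi(\g)=1$.

Fix $\x\ne\0$, and let $t=\|\nabla\x\|_0$. With probability $e^{-bt}$, all edges in the support of $\nabla\x$ are closed. On this event $\bP_\omega\x=\x$, so $\|\bP_\omega\g\|_2\ge|\langle\g,\x\rangle|/\|\x\|_2$. Conditioning on the event amounts to deleting these edges from $\omega$. The expected number of edges deleted is at most $bt$, and each deletion adds at most one cluster. So the conditional mean of $J$ is at most $5m+bt$. Restricting the expectation in $\Phi$ to this event and applying Jensen's inequality,
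\[\log\Phi(\g)\ge-bt-\frac{\log2}2(5m+bt)+\frac{\langle\g,\x\rangle^2}{4\|\x\|_2^2}.\]
As $\log\Phi\le\Phi$, we obtain for all $\g$ and $\x$ that
\begin{equation}\label{eq:uniform}
\langle\g,\x\rangle^2\le\|\x\|_2^2\big(4\Phi(\g)+10m+6b\|\nabla\x\|_0\big).
\end{equation}

Let $\|\bu\|_{(s)}\le1$. Take $\bX$ from Lemma \ref{lem:maurey}, for an optimal representation of $\bu$ and $S=s$. Then $\E\|\bX\|_2^2\le\|\bu\|_2^2+2\|\bu\|_G^2/s\le2$. For fixed $\g$, \eqref{eq:uniform} and Cauchy--Schwarz give
\[\langle\g,\bu\rangle^2=\big(\E_\bX\langle\g,\bX\rangle\big)^2\le2\big(4\Phi(\g)+10m+3bs\big)=8\Phi(\g)+116m.\]
Take the supremum over $\bu$ and then the expectation over $\g$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:subgaussian}]
For a bounded symmetric set $T\subset\R^p$, put
\[w_t(T)=\E\sup_{\bv\in T}\langle\g,\bv\rangle+\sqrt t\,\sup_{\bv\in T}\|\bv\|_2.\]
We use two standard bounds, each of which holds with probability at least $1-2e^{-t}$. The first is the matrix deviation inequality \cite{LMPV}: the matrix $\mathbf Z$ with rows $\z_i$ satisfies
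\[\sup_{\bv\in T}\big|\|\mathbf Z\bv\|_2-\sqrt n\|\bv\|_2\big|\le CK^2w_t(T).\]
The second is Talagrand's comparison inequality \cite[Section 8.6]{Vershynin}: a random vector $\z$ with sub-Gaussian norm at most $K'$ satisfies $\sup_{\bv\in T}\langle\z,\bv\rangle\le CK'w_t(T)$.

Take $T=\{\bSigma^{1/2}\bu:\|\bu\|_{(s)}\le1\}$. By the Sudakov--Fernique inequality and Lemma \ref{lem:width}, $w_t(T)\le C\sqrt{\mu_+(m_G(s)+t)}$. Under the hypothesis of (a), the first bound then gives
\[\|\A\bu\|_2\ge\sqrt{\mu_-}\Big(\|\bu\|_2-\frac{\|\bu\|_{(s)}}{101}\Big)\qquad\text{for all }\bu.\]
This rearranges to cWP with $\tau=1.01/\sqrt{\mu_-}$. For (b), condition on $\e$ and apply the second bound to $\z=n^{-1/2}\sum_ie_i\z_i$. Its sub-Gaussian norm is at most $CK\|\e\|_2/\sqrt n$, and $\sup_{\bv\in T}\langle\z,\bv\rangle=\|\A^\T\e\|_{(s)}^*$.
\end{proof}

For the Fourier design, we use the following result of Brugiapaglia, Dirksen, Jung, and Rauhut. It is \cite[Theorem 1.1]{BDJR}, with the accuracy parameter fixed at a small constant.

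\begin{lemma}[\cite{BDJR}]\label{lem:BDJR}
Let $\phi^1,\ldots,\phi^n$ be independent copies of a random vector $\phi\in\C^N$ with $\|\phi\|_\infty\le K$. Let $T$ be a set of vectors $f\in\C^N$ with $\|f\|_1\le L$ and $\E|\langle f,\phi\rangle|^2=1$. If $n\ge CK^2L^2\log(eN)\log^2(2K^2L^2)$, then with probability at least $1-2e^{-cn/(K^2L^2)}$,
\[\sup_{f\in T}\Big|\frac1n\sum_{r=1}^n|\langle f,\phi^r\rangle|^2-1\Big|\le\frac12.\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:fourier}]
We expand $\hat u/\sqrt\nu$ in a fixed family of bounded functions, with coefficients controlled by \eqref{eq:LP}. For $\xi\ne0$, let $l(\xi)$ be the first index $l$ with $|\xi_l|=|\xi|$. For $\theta\in\Theta$, $v\in V$, and $1\le l\le d$, define
\begin{align*}
\phi_0(\xi)&=\frac1{\sqrt{\nu(0)}}&&\text{if }\xi=0,\\
\phi_{\theta,v}(\xi)&=\frac{e^{-2\pi\mathrm i\xi\cdot v}}{\theta\sqrt{p\nu(\xi)}}&&\text{if }0<|\xi|\le\theta^2,\\
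\phi_{\theta,v,l}(\xi)&=\frac{\theta\,e^{-2\pi\mathrm i\xi\cdot v}}{(e^{2\pi\mathrm i\xi_l}-1)\sqrt{p\nu(\xi)}}&&\text{if }|\xi|>\theta^2\text{ and }l(\xi)=l,
\end{align*}
and let each function vanish elsewhere. For $\xi\ne0$ we have $(p\nu(\xi))^{-1/2}\le\sqrt{\Gamma|\xi|}$ and $|e^{2\pi\mathrm i\xi_l}-1|\ge4|\xi_l|$. So all these functions are bounded in modulus by $\sqrt\Gamma$. Their number is $1+(d+1)p|\Theta|\le p^C$.

Let $D_l$ be the forward difference in direction $l$, with periodic wrap-around. It multiplies the Fourier coefficient at $\xi$ by $e^{2\pi\mathrm i\xi_l}-1$. On each line of the lattice, the wrap-around difference is bounded by the sum of the absolute differences along that line. Hence $\sum_l\|D_l\bv\|_1\le2\|\nabla\bv\|_1$ for all $\bv$.

Given $\bu$, let $(\bu_\theta)$ be optimal in \eqref{eq:LP}. Then $\hat u(\xi)=\sum_\theta\hat u_\theta(\xi)$ for $\xi\ne0$. It follows that, for every $\xi$,
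\[\frac{\hat u(\xi)}{\sqrt{\nu(\xi)}}=\hat u(0)\phi_0(\xi)+\sum_{\theta,v}\theta(\bu_\theta)_v\,\phi_{\theta,v}(\xi)+\sum_{\theta,v,l}\theta^{-1}(D_l\bu_\theta)_v\,\phi_{\theta,v,l}(\xi).\]
The coefficients are real, and their $\ell_1$-norm is at most $\|\bu\|_2+4\|\bu\|_G$. By Parseval's identity, the left side has mean squared modulus $\|\bu\|_2^2$ under $\nu$.

Apply Lemma \ref{lem:BDJR} to the coefficient vectors of all $\bu$ with $\|\bu\|_2=1$ and $\|\bu\|_G\le100\sqrt s$, taking $K=\sqrt\Gamma$ and $L=401\sqrt s$. With the stated probability, all such $\bu$ have $\|\A\bu\|_2^2\ge1/2$, and so satisfy the cWP inequality with $\tau=2$. Unit vectors with $\|\bu\|_G>100\sqrt s$ satisfy it trivially. The result follows by homogeneity.
\end{proof}

\end{document}
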